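\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Time-Averaged Entropy of a Subsystem from the Time-Averaged State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pure state of a system of dimension $mn$, with $m\le n$, evolves under a nonresonant Hamiltonian, that is, one whose excitation energies are rationally independent. The infinite-time average of the entropy of the $m$-dimensional subsystem is shown to equal an explicit functional of the time-averaged state, with an error of at most $4\sqrt{m/d}$, where $d$ is the effective dimension of the initial state. The Tsallis entropies with $0<q<2$ are obtained as well. Almost every nearest-neighbor qubit chain is proved to be nonresonant. For these chains and random product states, the mean error is exponentially small in the length, for every bipartition. Under a nonresonant Hamiltonian, a product of random states of the two subsystems attains Page's value, constant term included, whenever the mean purity of the reduced eigenstates tends to zero. For two Gaussian Hamiltonians coupled by a third one of relative strength $\lambda$, Page's value is attained as $m\to\infty$ if and only if $mn\lambda^2\to\infty$.
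\end{abstract}

\maketitle

\section{Introduction}

The entropy of a subsystem measures how much of the information in a pure state is hidden in correlations. It is a basic quantity in the study of entanglement, thermalization and black hole radiation. The standard of comparison is its Haar average over the pure states of a system of dimension $mn$. For a subsystem of dimension $m\le n$ this is Page's value \cite{Page,Proofs},
\begin{equation}\label{page}
S_{m,n}=\sum_{k=n+1}^{mn}\frac1k-\frac{m-1}{2n}=\ln m-\frac{m}{2n}+O(1/n).
\end{equation}

Malacarne, Mendes and Lenzi \cite{MML} found the Haar average $S^{(q)}_{m,n}$ of the Tsallis entropy
\begin{equation}
S^{(q)}(\rho)=\frac{1-\tr\rho^q}{q-1},
\end{equation}
which joins Lubkin's result at $q=2$ \cite{Lubkin} to Page's at $q\to1$. They closed by asking for the limit $q\to1$ of a different average, the one over time. They had in mind Gaussian Hamiltonians, both those that ignore the division into subsystems and those that keep the subsystems nearly isolated. The case $q=2$ had been treated by E.~Lubkin and T.~Lubkin \cite{LL}.

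The question is natural for any Hamiltonian, since a closed system explores only a torus of states and not the whole sphere. For $q=2$ there is a general formula \cite{VN}. The von Neumann entropy $S=S^{(1)}$ is harder. When the subsystem is small its state equilibrates \cite{LPSW}, but this fails when $m$ and $n$ are comparable, which is exactly where the term $m/2n$ matters. In that regime there are volume-law bounds \cite{Huang1,Huang2}, calculations based on an equilibrium ansatz or on eigenstate thermalization \cite{LV,SC}, results for particular random Hamiltonians \cite{GUE,Pul}, and numerical studies \cite{Ghosh}.

The purpose of this work is to calculate the time average of $S^{(q)}$ for $0<q<2$, for every nonresonant Hamiltonian and every initial state. At $q=1$ the error is at most $4\sqrt{m/d}$, where $d$ is the effective number of levels in the initial state. We then draw three consequences.

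First, when $d\gg m$, Page's value is an asymptotic upper bound, and it is attained whenever the $q=2$ average has Lubkin's value to leading order. Second, almost every nearest-neighbor qubit chain is nonresonant. The formula therefore holds, with an exponentially small mean error, for local dynamics started from a random product state. We also identify weakly entangled initial states from which such chains reach Page's value. Third, for the Gaussian Hamiltonians we find, in the limit $m\to\infty$, the exact scale of the coupling that separates Page's value from a smaller one.

The functional that appears is built from the matrix Dyson equation of random matrix theory \cite{HRS,HLN}. This equation sums planar diagrams, like those kept in the ansatz of Ref.~\cite{LV}. We derive it by the usual route of Lindeberg replacement and Gaussian integration by parts \cite{Chat,HT}. The idea that a small covariance suppresses crossing diagrams comes from Refs.~\cite{BBvH,BvH}, which are the closest rigorous works. Their resolvent bounds involve operator norms, which in a many-body state can exceed the typical eigenvalues by exponentially large factors. The new ingredient here is a stability estimate in trace norm, with constant one, which leads to a resolvent bound involving the state only through $d$.

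Section II reviews time averages. The formula is derived in Sec.~III and compared with Page's value in Sec.~IV. Spin chains are treated in Sec.~V and Gaussian Hamiltonians in Sec.~VI, and Sec.~VII is a summary. Throughout, $\|\cdot\|_p$ is a Schatten norm, $\|\cdot\|$ is the operator norm, and $C$ denotes absolute constants.

\section{Time-Averaged Entropy of a Subsystem}

Let $A$ and $B$ have dimensions $m\le n$, and put $N=mn$. Let $H$ have eigenvalues $E_1,\dots,E_N$, listed with multiplicity. We call $H$ {\it nonresonant} if
\begin{equation}\label{nonres}
\sum_k z_kE_k\ne0\quad\mbox{for every nonzero $z\in\mathbb{Z}^N$ with }\sum_kz_k=0 .
\end{equation}
In particular, the spectrum is then simple. This is the usual no-resonance assumption, imposed at all orders \cite{Mark}.

Let $\psi(t)=e^{-iHt}\psi_0$, let $\rho_A(t)$ be its reduced state, and let an overline denote the infinite-time average. We write $\overline{S^{(q)}}$ and $\overline S$ for the averaged entropies of $\rho_A(t)$. With $p_k=|\langle E_k|\psi_0\rangle|^2$, the time-averaged state and the effective dimension are
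\begin{equation}
\omega=\sum_kp_k|E_k\rangle\langle E_k|,\qquad d=1/\tr\omega^2 .
\end{equation}
The marginals of $\omega$ are $\omega_A$ and $\omega_B$.

Regard the vector $\langle E_k|\psi_0\rangle|E_k\rangle$ as an $m\times n$ matrix $X_k$, so that $\tr X_k^*X_l=p_k\delta_{kl}$. By Eq.~(\ref{nonres}) and Weyl's equidistribution theorem, the time average of a continuous function of $\rho_A(t)$ equals its expectation for
\begin{equation}\label{phases}
\rho_A=XX^*,\qquad X=\sum_ke^{i\theta_k}X_k ,
\end{equation}
with independent uniform phases. For $q=2$ this gives \cite{VN}
\begin{equation}\label{q2}
\overline{S^{(2)}}=1-\tr\omega_A^2-\tr\omega_B^2+\sum_kp_k^2P_k ,
\end{equation}
where $P_k\le1$ is the purity of either marginal of $|E_k\rangle$. The last term is at most $1/d$.

A related calculation gives $\overline{\|\rho_A-\omega_A\|_1}\le m/\sqrt d$ \cite{LPSW}. Since $d\le mn$, that estimate says nothing about equal halves. Our result will need only $d\gg m$.

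\section{Time-Averaged Tsallis Entropy}

Put $f_\rho(\mu)=\tr\rho(\rho+\mu)^{-1}$ for $\mu>0$. For $0<q<2$, Euler's beta integral gives
\begin{equation}\label{euler}
S^{(q)}(\rho)=\nu_q\int_0^\infty\Big[f_\rho(\mu)-\frac1{1+\mu}\Big]\mu^{q-1}d\mu,
\qquad \nu_q=\frac{\sin\pi q}{\pi(1-q)} .
\end{equation}
Here $\nu_1=1$, and $0<\nu_q\le q(2-q)$ by the product formula for the sine. It is therefore enough to find the time average of $f_{\rho_A}(\mu)$.

\subsection{The functional}

Define
\begin{equation}\label{Omega}
\Omega(\mu)=\min_{U,V>0}\Big\{\tr(U-1-\ln U)+\tr(V-1-\ln V)+\frac1\mu\tr\omega\,(U\otimes V^T)\Big\},
\end{equation}
where $U$ and $V$ are positive definite matrices of sizes $m$ and $n$. The minimum exists, because the expression diverges when an eigenvalue tends to $0$ or $\infty$.

Let $\Phi(V)=\sum_kX_kVX_k^*$ and $\Phi^*(U)=\sum_kX_k^*UX_k$. The last trace in Eq.~(\ref{Omega}) is $\tr U\Phi(V)$. A minimizer thus solves the Dyson equations
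\begin{equation}\label{dyson}
U^{-1}=1+\Phi(V)/\mu,\qquad V^{-1}=1+\Phi^*(U)/\mu .
\end{equation}
Their positive solution is unique, as Eq.~(\ref{stab}) below shows. We may therefore differentiate the minimum, which gives
\begin{equation}
F(\mu):=\tr(1-U)=\mu^{-1}\tr U\Phi(V)=-\mu\,\Omega'(\mu).
\end{equation}
Equation (\ref{dyson}) implies $\mu/(1+\mu)\le U,V\le1$. Hence $0\le F\le m$, and $F=1/\mu+O(\mu^{-2})$ for large $\mu$. Also $0\le\Omega\le1/\mu$. We can now define
\begin{eqnarray}
\Sigma^{(q)}(\omega)&=&\nu_q\int_0^\infty\Big[F(\mu)-\frac1{1+\mu}\Big]\mu^{q-1}d\mu\nonumber\\
&=&q\nu_q\int_0^\infty\big[\Omega(\mu)-\ln(1+1/\mu)\big]\mu^{q-1}d\mu ,\label{Sigma}
\end{eqnarray}
and $\Sigma=\Sigma^{(1)}$. The two forms agree by Fubini's theorem.

In the next two subsections we fix $\mu$ and replace each $X_k$ by $X_k/\sqrt\mu$. This sets $\mu=1$ in Eq.~(\ref{dyson}), and the small parameter becomes
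\begin{equation}
\kappa=\sum_k\|X_k\|_2^4=\frac1{d\mu^2}.
\end{equation}

\subsection{Stability}

Let $(U,V)$ be a positive solution of Eq.~(\ref{dyson}). For any positive definite pair $(U',V')$ define the residuals
\[
R_A=1-U'-\Phi(V')U',\qquad R_B=1-V'-\Phi^*(U')V' .
\]
We claim that
\begin{equation}\label{stab}
\|U'-U\|_1+\|V'-V\|_1\le\|R_A\|_1+\|R_B\|_1 .
\end{equation}

Two positive definite matrices can be diagonalized by a common congruence. There are thus bases $(a_i)$ and $(b_j)$, not orthogonal in general, and numbers $\alpha_i,\beta_j>0$, such that
\[
U=\sum_ia_ia_i^*,\quad U'=\sum_i\alpha_ia_ia_i^*,\quad V=\sum_jb_jb_j^*,\quad V'=\sum_j\beta_jb_jb_j^* .
\]
Put $w_{ij}=\sum_k|a_i^*X_kb_j|^2$. Since $a_i^*U^{-1}a_i=1$, Eq.~(\ref{dyson}) gives
\[
1-|a_i|^2-\sum_jw_{ij}=0 .
\]

Next consider the Hermitian matrix $1-U'-U'^{1/2}\Phi(V')U'^{1/2}$. It is similar to $R_A$, so by Weyl's inequality its trace norm is at most $\|R_A\|_1$. Its diagonal elements in the orthonormal basis $\sqrt{\alpha_i}\,U'^{-1/2}a_i$ are
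\[
\varepsilon_i=1-\alpha_i|a_i|^2-\sum_j\alpha_i\beta_jw_{ij},
\]
and so $\sum_i|\varepsilon_i|\le\|R_A\|_1$. Subtracting the two identities, we get
\[
(\alpha_i-1)|a_i|^2+\sum_j(\alpha_i\beta_j-1)w_{ij}=-\varepsilon_i .
\]
Multiply by $s_i={\rm sgn}(\alpha_i-1)$ and sum over $i$. Do the same for $B$ with $s_j'={\rm sgn}(\beta_j-1)$, and add. The result is
\[
\sum_i|\alpha_i-1||a_i|^2+\sum_j|\beta_j-1||b_j|^2+\sum_{i,j}w_{ij}(\alpha_i\beta_j-1)(s_i+s_j')\le\|R_A\|_1+\|R_B\|_1 .
\]
If $s_i+s_j'>0$ then $\alpha_i,\beta_j\ge1$, and if $s_i+s_j'<0$ then $\alpha_i,\beta_j\le1$. The third sum is therefore nonnegative. The first two sums dominate the left side of Eq.~(\ref{stab}), which is thereby proved.

\subsection{From phases to the Dyson equations}

We first replace the phases in Eq.~(\ref{phases}), one at a time, by independent standard complex Gaussians $g_k$. Let
\[
\hat X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad G(X)=(1+i\hat X)^{-1}.
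\]
Then $\|G\|\le1$, and the quantity to be averaged is
\[
f=\tr XX^*(1+XX^*)^{-1}=\tfrac12(m+n-\tr G).
\]
For $Y=zX_k$ and $G=G(X)$, the resolvent identity gives
\[
G(X+Y)=\sum_{j=0}^3(-iG\hat Y)^jG+(G\hat Y)^4G(X+Y).
\]
The sum is a polynomial of degree at most three in $z$ and $\bar z$, so it has the same mean for a phase and for a Gaussian. By H\"older's inequality, the trace of the last term is at most $2|z|^4\|X_k\|_2^4$ in modulus. The mean of $|z|^4$ is $1$ for a phase and $2$ for a Gaussian. The whole replacement thus changes $\E f$ by at most $3\kappa$.

Now let $X=\sum_kg_kX_k$, ${\cal U}=(1+XX^*)^{-1}$ and ${\cal V}=(1+X^*X)^{-1}$. Write $\partial_k$ and $\bar\partial_k$ for the derivatives with respect to $g_k$ and $\bar g_k$. We have
\[
1-{\cal U}=\sum_kg_kX_kX^*{\cal U},\qquad \bar\partial_k(X^*{\cal U})={\cal V}X_k^*{\cal U}.
\]
Integration by parts gives $1-\E{\cal U}=\E[\Phi({\cal V}){\cal U}]$. The first residual of the pair $(\E{\cal U},\E{\cal V})$ is therefore a covariance,
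\[
R_A=\E[\Phi({\cal V}){\cal U}]-\Phi(\E{\cal V})\,\E{\cal U}.
\]

We evaluate it with the Gaussian covariance identity
\[
\E\phi\chi-\E\phi\,\E\chi=\int_0^1\sum_l\E\big[\partial_l\phi(g)\,\bar\partial_l\chi(g^\sigma)+\bar\partial_l\phi(g)\,\partial_l\chi(g^\sigma)\big]d\sigma ,
\]
where $g^\sigma=\sigma g+\sqrt{1-\sigma^2}\,g'$ and $g'$ is an independent copy of $g$. The derivatives needed are
\[
\partial_l{\cal V}=-{\cal V}X^*X_l{\cal V},\quad \bar\partial_l{\cal V}=-{\cal V}X_l^*X{\cal V},\quad
\partial_l{\cal U}=-{\cal U}X_lX^*{\cal U},\quad \bar\partial_l{\cal U}=-{\cal U}XX_l^*{\cal U}.
\]
Note that $\|{\cal U}\|,\|{\cal V}\|\le1$ and $\|{\cal U}X\|=\|X{\cal V}\|\le1/2$. Hence, for a fixed matrix $O$ with $\|O\|\le1$, $\tr OR_A$ is the sum of the averages of two expressions. One has the form
\begin{equation}\label{cross}
\sum_{k,l}\tr X_kM_1X_lM_2X_k^*M_3X_l^*M_4 ,
\end{equation}
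and the other has the same form with $X_l$ and $X_l^*$ exchanged. In both, the $M_i$ do not depend on $k$ or $l$, and $\prod_i\|M_i\|\le1/4$.

Expression (\ref{cross}) contains two copies of the four-index tensor $\sum_kX_k\otimes X_k^*$. The Euclidean norm of this tensor is $\sqrt\kappa$, because the $X_k$ are orthogonal. Each $M_i$ joins an index of one copy to an index of the other. By the Cauchy--Schwarz inequality, each of the two expressions is at most $\kappa/4$ in modulus. Thus $\|R_A\|_1\le\kappa/2$, and by symmetry $\|R_B\|_1\le\kappa/2$.

By Eq.~(\ref{stab}), the Gaussian mean of $f=\tr(1-{\cal U})$ differs from $F$ by at most $\kappa$. Adding the cost of the replacement and restoring $\mu$, we obtain
\begin{equation}\label{res}
\big|\,\overline{f_{\rho_A}(\mu)}-F(\mu)\big|\le\min\Big\{m,\ \frac4{d\mu^2}\Big\}.
\end{equation}
The first bound holds because both terms lie in $[0,m]$.

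\subsection{The result}

The integral of the right side of Eq.~(\ref{res}) against $\mu^{q-1}d\mu$ is $2m(4/md)^{q/2}/[q(2-q)]$. Equations (\ref{euler}) and (\ref{Sigma}) now give our main result.

\medskip\noindent{\bf Theorem 1.} {\it For every nonresonant Hamiltonian, every initial state and every $0<q<2$,}
\begin{equation}\label{main}
\big|\,\overline{S^{(q)}}-\Sigma^{(q)}(\omega)\big|\le2\,m^{1-q}\Big(\frac{4m}d\Big)^{q/2}.
\end{equation}
{\it In particular, $|\overline S-\Sigma(\omega)|\le4\sqrt{m/d}$.}\medskip

Let us discuss this result. For large $\mu$ one has $F=1/\mu-(\tr\omega_A^2+\tr\omega_B^2)/\mu^2+O(\mu^{-3})$. As $q\to2$, $\Sigma^{(q)}$ therefore tends to Eq.~(\ref{q2}) without its last term.

The condition $d\gg m$ cannot be relaxed to $d\ge m$. Take $m=n$, a nonresonant Hamiltonian with the vectors $|kk\rangle$ among its eigenstates, and $\psi_0=m^{-1/2}\sum_k|kk\rangle$. Then $d=m$ and $S=\ln m$ at all times, while $\Sigma(\omega)=\ln m-1/2$ by the next section.

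The time average is also the value at most times when $d\gg\ln^4m$. Indeed, $S$ has Lipschitz constant $O(\ln m)$ on the unit sphere \cite{HLW}. The Poincar\'e inequality for the phases then bounds its temporal variance by $C\ln^2m\,\max_kp_k\le Cd^{-1/2}\ln^2m$.

\section{Page's Value}

\subsection{Comparison with the Haar average}

Let $\omega_0=1/N$ be the maximally mixed state, and mark the corresponding quantities with the subscript $0$. Put $r=m/n$ and $x=m\mu$. For $\omega_0$, Eq.~(\ref{dyson}) has a scalar solution $U=u$, $V=v\ge u$, given by
\begin{equation}\label{scalar}
F_0=\frac{uv}\mu=m(1-u)=n(1-v),\qquad x=\frac u{1-u}-ru .
\end{equation}
Using $u$ as the integration variable, we find $\int_0^MF_0\,d\mu=\ln(mM)-r/2+o(1)$ as $M\to\infty$. Therefore
\[
\Sigma(\omega_0)=\ln m-\frac m{2n}.
\]
We shall bound $\Sigma(\omega_0)-\Sigma(\omega)=\int_0^\infty(\Omega_0-\Omega)\,d\mu$ from both sides.

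For the lower bound, keep $V=v$ in Eq.~(\ref{Omega}) and minimize over $U$. The terms containing $U$ give $\tr\ln(1+v\omega_A/\mu)$. Let $\xi_i$ be the eigenvalues of $m\omega_A$, let $y=1-u$, and let $\varphi(z)=z-\ln(1+z)\ge0$. Since $\sum_i(\xi_i-1)=0$,
\[
\Omega_0-\Omega\ge\sum_i\varphi\big(y(\xi_i-1)\big)\ge0 .
\]
The integration measure is $m\,d\mu=(y^{-2}-r)|dy|$. With $D(\xi)=\xi\ln\xi-\xi+1$, we have
\[
\int_0^1\varphi\big(y(\xi-1)\big)\frac{dy}{y^2}=D(\xi),\qquad
\int_0^1\varphi\big(y(\xi-1)\big)dy=\frac{\xi-1}2-\frac{D(\xi)}{\xi-1}\le\frac{D(\xi)}2 .
\]
The last inequality holds because $(\xi+1)\ln\xi-2(\xi-1)$ has the sign of $\xi-1$. Since $\sum_iD(\xi_i)/m=\ln m-S(\omega_A)$ and $r\le1$, it follows that
\begin{equation}\label{low}
\Sigma(\omega_0)-\Sigma(\omega)\ge\tfrac12\,[\ln m-S(\omega_A)].
\end{equation}

The upper bound involves
\begin{equation}
\Delta=m\Big(\tr\omega_A^2+\tr\omega_B^2-\frac1m-\frac1n\Big)=m\big(\|\omega_A-1/m\|_2^2+\|\omega_B-1/n\|_2^2\big).
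\end{equation}
Write the minimizer for $\omega$ as $U=ue^K$, $V^T=ve^{K'}$. Then $K,K'\le\ell$, where $\ell=\ln(1/u)$. Put $h(k)=\max(k,-1-\ell)$. For $k,k'\le\ell$,
\[
e^{k+k'}\ge1+h(k)+h(k'),\qquad e^k-1-k\ge\frac{h(k)^2}{3+\ell}.
\]
The first inequality is standard unless one argument is truncated, and then its right side is at most zero. The second follows from $e^k-1-k\ge k^2/(2+|k|)$ for $k\le0$ and $e^k-1-k\ge k^2/2$ for $k\ge0$.

Apply the first inequality to the commuting operators $K\otimes1$ and $1\otimes K'$ in Eq.~(\ref{Omega}). Using Eq.~(\ref{scalar}) and $h(k)\ge k$, we find that $\Omega-\Omega_0$ is at least
\[
u\tr(e^K-1-K)+F_0\tr(\omega_A-1/m)h(K)\ \ge\ -\frac{(3+\ell)F_0^2}{4u}\|\omega_A-1/m\|_2^2
\]
plus the analogous term for $B$. Now $v\ge u\ge x/(1+x)$. Also $\Omega\ge0$, and the trial matrix $V=1$ gives $\Omega_0\le m\ln(1+1/x)$. Hence
\begin{equation}\label{up}
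0\le\frac{\Omega_0-\Omega}m\le\min\Big\{\ln(1+1/x),\ \Delta\,\frac{3+\ln(1+1/x)}{4x(1+x)}\Big\}.
\end{equation}
The right side is at most $\min\{x^{-1/2},\Delta x^{-3/2}\}$, whose integral over $x$ is $4\sqrt\Delta$. Together with Theorem 1, this proves the following.

\medskip\noindent{\bf Theorem 2.} {\it For every nonresonant Hamiltonian and every initial state,}
\begin{equation}\label{thm2}
\tfrac12[\ln m-S(\omega_A)]-4\sqrt{m/d}\ \le\ \ln m-\frac m{2n}-\overline S\ \le\ 4\sqrt\Delta+4\sqrt{m/d}.
\end{equation}

By Eq.~(\ref{q2}), $\Delta=m\,(\overline{\tr\rho_A^2}-1/m-1/n)+O(m/d)$. Thus, when $d\gg m$, a time-averaged purity of $(1+o(1))(1/m+1/n)$, which is Lubkin's value, forces Page's value.

\subsection{Random initial states}

Let $\rho_A^k$ and $\rho_B^k$ be the marginals of $|E_k\rangle$. Following Ref.~\cite{SAZ}, we introduce the Gram matrices $\Lambda^A_{kl}=\tr\rho_A^k\rho_A^l$ and $\Lambda^B_{kl}=\tr\rho_B^k\rho_B^l$. Their row sums are $n$ and $m$ respectively, their entries lie between $0$ and $(P_k+P_l)/2$, and
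\[
\tr\omega_A^2+\tr\omega_B^2=\sum_{k,l}p_kp_l(\Lambda^A_{kl}+\Lambda^B_{kl}).
\]

Suppose first that $\psi_0$ is drawn from a 2-design with relative error $\epsilon\le1$. We need only that $\E(|\psi_0\rangle\langle\psi_0|)^{\otimes2}$ is at most $1+\epsilon$ times its Haar value. Then $\E p_kp_l\le(1+\epsilon)(1+\delta_{kl})/N^2$, and so
\begin{equation}\label{design}
\E(m/d)\le4/n,\qquad\E\Delta\le2\epsilon+4/n .
\end{equation}

Suppose next that $\psi_0=\psi_A\otimes\psi_B$, with independent Haar factors. Then
\[
\E p_kp_l=\frac{1+\Lambda^A_{kl}+\Lambda^B_{kl}+\delta_{kl}}{m(m+1)n(n+1)} .
\]
With $\Gamma_A=m\|\Lambda^A\|_2^2/N^2$ and $\Gamma_B=n\|\Lambda^B\|_2^2/N^2$, this gives
\begin{equation}\label{prod}
\E(m/d)\le4/n,\qquad\E\Delta\le2\Gamma_A+2\Gamma_B+2/n .
\end{equation}
The properties of the Gram matrices imply $\Gamma_A,\Gamma_B\le P$, where $P=N^{-1}\sum_kP_k\ge1/m$ is the mean purity of the reduced eigenstates. Theorem 2 and Jensen's inequality yield a simple criterion.

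\medskip\noindent{\bf Corollary.} {\it If $H$ is nonresonant and $\psi_0$ is a product of independent Haar states of $A$ and $B$, then $\E|\overline S-S_{m,n}|\le C\sqrt P$.}\medskip

The eigenstates themselves need not be close to Page's value. It is enough that $P\to0$, however slowly.

The other indices follow in the same way. If $\E\Delta\to0$ and $\E(m/d)\to0$, then
\begin{equation}\label{allq}
m^{q-1}\,\E\big|\,\overline{S^{(q)}}-S^{(q)}_{m,n}\big|\to0\qquad(0<q<2).
\end{equation}
Indeed, Eqs.~(\ref{main}) and (\ref{up}), with Jensen's inequality and dominated convergence, give this with $\Sigma^{(q)}(\omega_0)$ in place of $S^{(q)}_{m,n}$. The hypothesis forces $n\to\infty$, since $m/d\ge1/n$. By Eq.~(\ref{design}), the same conclusion then holds for a Haar initial state, for which $\E\overline{S^{(q)}}=S^{(q)}_{m,n}$. So the formula of Ref.~\cite{MML} describes these time averages.

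\section{Spin Chains}

To apply these results to local Hamiltonians we must verify Eq.~(\ref{nonres}). Its lowest orders, which say that the gaps are nondegenerate, hold for almost every local Hamiltonian \cite{Huang1}. We now prove it at all orders for chains of $L$ qubits.

Let ${\cal H}_L$ be the complex vector space spanned by the operators on single sites and on neighboring pairs of an open chain. Let ${\cal H}_L^\circ$ consist of its elements with simple spectrum. This set is nonempty, since it contains $\sum_x2^x\sigma^z_x$. It is connected, being the complement of a complex hypersurface. Near each of its points the eigenvalues $E_k(H)$ are analytic. We prove the following claim by induction on $L$.

{\it Let $\phi=\sum_kz_kE_k(H)$ near a point of ${\cal H}_L^\circ$. If all second derivatives of $\phi$ along operators on site $L$ vanish identically, then all the $z_k$ are equal.}

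For $L=1$ this holds because the difference of the eigenvalues of a $2\times2$ matrix is not an affine function of the matrix.

For $L\ge2$, write $H=H'+sb$, where $s$ is large and $b$ is an operator on site $L$ close to $\sigma^z=|1\rangle\langle1|-|2\rangle\langle2|$. Take
\[
H'=\sum_{a,a'}H_{aa'}\otimes|a\rangle\langle a'|
\]
close to $H_*\otimes1$, for some $H_*\in{\cal H}^\circ_{L-1}$. The block $H_{11}$ varies freely in ${\cal H}_{L-1}$, while $H_{22}-H_{11}$, $H_{12}$ and $H_{21}$ are independent arbitrary small operators on site $L-1$.

Let $b_1,b_2$ be the eigenvalues of $b$, and $\pi_1,\pi_2$ its spectral projections. By degenerate perturbation theory \cite{Kato}, the eigenvalues of $H$ are simple and have the form
\[
sb_a+E_j(\tr_LH'\pi_a)+O(1/s),\qquad a=1,2,
\]
with a remainder analytic in $(H',b,1/s)$. Here $\tr_L$ is the trace over site $L$.

Continue $\phi$ analytically into this region. This preserves the hypothesis and only relabels the coefficients, as $z_{a,j}$. Then
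\[
\phi=s(Z_1b_1+Z_2b_2)+\phi_1(\tr_LH'\pi_1)+\phi_2(\tr_LH'\pi_2)+O(1/s),
\]
where $Z_a=\sum_jz_{a,j}$ and $\phi_a=\sum_jz_{a,j}E_j$. Each coefficient of this Laurent series is affine in $b$. The first one gives $Z_1=Z_2$, as for $L=1$. The second is also unchanged when $b$ is rescaled, so it does not depend on $b$ at all.

Now take $b=\sigma^z+2\epsilon|1\rangle\langle2|$. The arguments of $\phi_1$ and $\phi_2$ become $H_{11}+\epsilon H_{21}$ and $H_{22}-\epsilon H_{21}$. Differentiating in $\epsilon$, we get
\[
\partial_J\phi_1(H_{11})=\partial_J\phi_2(H_{22})
\]
for every operator $J$ on site $L-1$. Either argument can be shifted by an operator on that site while the other stays fixed. Hence $\phi_1$ and $\phi_2$ satisfy the hypothesis of the claim for $L-1$ sites. By induction $z_{a,j}$ does not depend on $j$, and $Z_1=Z_2$ completes the proof of the claim.

For $z$ as in Eq.~(\ref{nonres}), the product of $\sum_kz_kE_{\tau(k)}$ over all permutations $\tau$ is a polynomial in $H$. If it vanished on the Hermitian elements of ${\cal H}_L$, it would vanish on all of ${\cal H}_L$. One factor would then vanish identically near a point of ${\cal H}_L^\circ$, and the claim would give $z=0$. So the zero set has measure zero, and there are only countably many $z$. The same conclusion holds in any larger linear space of Hamiltonians, such as that of a ring or of a square lattice.

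We need two more estimates. The first concerns a product of $L$ independent Haar qubits. For such a state $\E(|\psi_0\rangle\langle\psi_0|)^{\otimes2}\le3^{-L}$, and so $\E(1/d)\le(2/3)^L$ \cite{HH}. Since $m\le2^{L/2}$ and $3/2>\sqrt2$, this suffices for every bipartition.

The second concerns a translation-invariant Hamiltonian with simple spectrum on a ring. As in Ref.~\cite{KLW}, we use the fact that each $|E_k\rangle\langle E_k|$ is translation invariant. In the Hilbert space of operators, let ${\cal D}$ project onto the span of these projectors, and let $\Pi_T$ project onto the operators supported in a set $T$ of sites. Then
\[
m\Gamma_A={\rm Tr}({\cal D}\Pi_A{\cal D})^2,\qquad\Pi_T\Pi_{T'}=\Pi_{T\cap T'},\qquad
{\rm Tr}\,{\cal D}\Pi_T=2^{|T|-L}\sum_k\tr(\rho_T^k)^2\le2^{|T|}.
\]
By translation invariance, $\Pi_A$ may be replaced by ${\cal W}=L^{-1}\sum_x\Pi_{A+x}$ in the first formula. Therefore $m\Gamma_A\le{\rm Tr}\,{\cal D}{\cal W}^2$. For an arc $A$ with $|A|\le L/2$ this gives
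\[
\Gamma_A\le\frac1L\sum_x2^{-|A\setminus(A+x)|}\le\frac3L+\frac1m .
\]
The same bound holds for $\Gamma_B$. Both quantities are continuous near a Hamiltonian with simple spectrum. Combining these facts with Theorems 1 and 2 and Eqs.~(\ref{design}) and (\ref{prod}), we arrive at the following.

\medskip\noindent{\bf Theorem 3.} {\it Almost every Hamiltonian with one-site and nearest-neighbor terms, on a chain or ring of $L$ qubits, is nonresonant. Every such nonresonant $H$ has the following properties.

(a) If $\psi_0$ is a product of independent Haar qubits, then
\[
\E\max_{|A|\le L/2}|\overline S-\Sigma(\omega)|\le4\,(8/9)^{L/4}.
\]

(b) If $\psi_0$ is drawn from a 2-design with relative error $\epsilon\le1$, then $\E|\overline S-S_{m,n}|\le C(\sqrt\epsilon+n^{-1/2})$ for every $A$ with $|A|\le L/2$.

(c) Suppose that $H$ is sufficiently close to a translation-invariant $H_0$ with simple spectrum on the ring. If $A$ is an arc with $|A|\le L/2$, and $\psi_0$ is a product of independent Haar states of $A$ and $B$, then $\E|\overline S-S_{m,n}|\le C(L^{-1/2}+m^{-1/2})$.}\medskip

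The designs in (b), with $\epsilon=1/L$, are produced by one-dimensional circuits of depth $O(\ln L)$ \cite{SHH}. The entropy of a half chain then starts at $O(\ln L)$ and has time average $\frac L2\ln2-\frac12+o(1)$ in mean. In (c) it starts at zero. The neighborhood in (c) depends on $H_0$ and $L$, so no claim is made about disorder of fixed strength.

Products of single qubits generally fall short of Page's value. Consider equal halves of a nonresonant open chain whose bond terms are traceless and have norm at most one. Let $E=\langle\psi_0|H|\psi_0\rangle$. One half, say $A$, has $|\tr\omega_AH_A|\ge(|E|-1)/2$, where $H_A$ is the sum of its bonds. Splitting these into even and odd bonds and using convexity gives $\ln\tr e^{sH_A}\le\ln m+s^2L/2$. The Gibbs variational principle and Eq.~(\ref{thm2}) then yield
\[
\overline S\le\ln m-\frac12-\frac{(|E|-1)_+^2}{16L}+4\sqrt{m/d}.
\]
An energy of order $\sqrt L$ thus leaves a deficit of order one. Huang \cite{Huang2} used this mechanism to prove a deficit from $\ln m$. Here it is added to Page's $1/2$.

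\section{Gaussian Hamiltonians}

We return to the question of Ref.~\cite{MML}, and model approximate isolation by
\begin{equation}\label{model}
H=H_A\otimes1+1\otimes H_B+\lambda W,\qquad\gamma=mn\lambda^2>0 .
\end{equation}
Here $H_A$, $H_B$ and $W$ are independent GUE matrices. The density of $W$ is proportional to $\exp(-\frac N2\tr W^2)$, and the other two are normalized likewise with $m$ and $n$. The scale $\gamma\sim1$ is familiar from perturbative studies of coupled chaotic systems \cite{Pul}.

The Hamiltonian is almost surely nonresonant. Its law is invariant under local unitaries, so a fixed product state may be replaced by a product of Haar states. If the subsystems are not distinguished at all, that is, if $H=W$, then $\E P=(m+n)/(mn+1)$ \cite{Lubkin}. The Corollary then gives Page's value as $m\to\infty$.

For the general case we use the following bound. The eigenvalues $b_j$ of $H_B$ form a determinantal process with a Hermitian kernel and density at most $Cn$ \cite{Mehta}. Hence, for every interval $J$,
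\begin{equation}\label{pairs}
\E\,\#\{j\ne j':b_j-b_{j'}\in J\}\le Cn^2|J|,
\end{equation}
and likewise for the eigenvalues $a_i$ of $H_A$.

Condition on $H_A$ and $H_B$. Let $|x\rangle$, with $x=(i,j)$, be the uncoupled eigenstates, with levels $e_x=a_i+b_j$. Define the doubly stochastic matrix
\[
Q_{xy}=\E_W\sum_k|\langle x|E_k\rangle|^2|\langle y|E_k\rangle|^2 .
\]
Write $x\sim y$ if $x$ and $y$ share at least one of their two indices. The conditional law of $H$ is invariant under diagonal unitaries. Averaging over these gives
\[
\E_WP=\frac1N\sum_xs_x,\qquad s_x=\sum_{y\sim x}Q_{xy}.
\]
Each $s_x$ is the mean of a function of $H$ with values in $[0,1]$.

\subsection{Large $\gamma$}

Fix an integer $K\ge2$. Order the levels $e_x$ and group them into clusters of $K$ consecutive levels, leaving fewer than $K$ over. The widths $\delta_I$ of the clusters add up to at most $2\|H_A\|+2\|H_B\|$, whose mean is bounded. Call a cluster good if no two distinct members satisfy $x\sim y$.

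A bad cluster either is wider than $\delta$ or contains distinct $x\sim y$ with $|e_x-e_y|\le\delta$. By Eq.~(\ref{pairs}), the mean number of bad clusters is at most $C/\delta+CNn\delta$. For $\delta=(Nn)^{-1/2}$ this is $O(N/\sqrt m)$.

Consider one good cluster $I$, and move all its levels to a common value within the cluster. The relative entropy between the old and new laws of $H$ is at most $NK\delta_I^2/(2\lambda^2)$. By Pinsker's inequality, each $s_x$ changes by at most $\sqrt{NK}\,\delta_I/(2\lambda)$.

The new law is invariant under all unitaries on the span of $I$. Let $Q'$ be the corresponding matrix. For $y\notin I$, the entry $Q'_{xy}$ does not depend on $x\in I$, and $y\sim x$ for at most two such $x$. Moreover $Q'_{xx}=2Q'_{xx'}$ for distinct $x,x'\in I$, so $Q'_{xx}\le2/(K+1)$. Under the new law, therefore, $\sum_{x\in I}s_x\le4$. Summing over the clusters, we obtain
\begin{equation}
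\E P\le C\Big(\frac1K+\frac{K^{3/2}}{\sqrt\gamma}+\frac K{\sqrt m}\Big).
\end{equation}
Since $K$ is arbitrary, $\E P\to0$ when $m,\gamma\to\infty$. The Corollary and Eq.~(\ref{allq}) then apply.

\subsection{Bounded $\gamma$}

Now let $\gamma\le\gamma_0$. We first show that an uncoupled eigenstate is remembered forever, in the sense that
\begin{equation}\label{return}
\frac1N\sum_x\E Q_{xx}\ge c(\gamma_0)>0 .
\end{equation}

Put $\eta=1/N$ and $g(E)=N^{-1}\tr(H-E-i\eta)^{-1}$. By the weak-type inequality for the Hilbert transform, the set where $|g|>M$ has measure at most $C/M$. Also $|g'|\le{\rm Im}\,g/\eta\le|g|/\eta$. Divide the real line into cells of length $\eta$. At most $CN/M$ cells can then contain a point where $|g|>M$.

By Eq.~(\ref{pairs}), the mean number of pairs $(x,y)$ with $|e_x-e_y|\le\eta$ is at most $CN$. The Cauchy--Schwarz inequality shows that, for a uniformly chosen $x$, the event $|g(e_x)|>M$ has probability at most $C/\sqrt M$.

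Let $G=(H-e_x-i\eta)^{-1}$, and let $G^{(x)}$ be the corresponding resolvent with row and column $x$ removed. If $w$ is the removed column of $W$ without its diagonal entry, then
\[
1/G_{xx}=\lambda W_{xx}-i\eta-\lambda^2w^*G^{(x)}w .
\]
Given $G^{(x)}$, the quadratic form has mean $g^{(x)}=N^{-1}\tr G^{(x)}$ and variance ${\rm Im}\,g^{(x)}$. Furthermore, $|g^{(x)}-g(e_x)|\le1/(N\eta)=1$.

Fix a large absolute constant $M$. By Chebyshev's inequality, with probability at least $1/2$ we have
\[
|g(e_x)|\le M,\qquad|w^*G^{(x)}w|\le3M,\qquad|W_{xx}|\le M/\sqrt N .
\]
On this event $|G_{xx}|\ge N/(1+M\sqrt\gamma+3M\gamma)$. On the same event, the spectral decomposition and the Cauchy--Schwarz inequality give
\[
\eta|G_{xx}|^2\le{\rm Im}\,G_{xx}\le N\sqrt M\Big(\sum_k|\langle x|E_k\rangle|^4\Big)^{1/2}.
\]
This proves Eq.~(\ref{return}).

It remains to pass to $\omega_A$. Put $\xi_i=m|\langle i|\psi_A\rangle|^2$ and $T_{ii'}=n^{-1}\sum_{j,j'}Q_{(i,j),(i',j')}$. Given $H_A$, $H_B$ and $\psi_A$, invariance under diagonal unitaries shows that the mean of $m\langle i|\omega_A|i\rangle$ is $\sum_{i'}T_{ii'}\xi_{i'}$. Averaging further over $\psi_A$ at fixed $\xi_i$ turns this into
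\[
1+(\xi_i-1)\frac{mT_{ii}-1}{m-1}.
\]
For $m\ge2$ we have $\E|\xi_i-1|=2(1-1/m)^m\ge1/2$. Also $\sum_iT_{ii}/m\ge\sum_xQ_{xx}/N$. Therefore
\[
\E\|\omega_A-1/m\|_1\ge\tfrac12\,[c(\gamma_0)-1/m].
\]
By Pinsker's inequality, $\ln m-S(\omega_A)\ge\frac12\|\omega_A-1/m\|_1^2$. The left inequality in Eq.~(\ref{thm2}), with $\E(m/d)\le4/n$, now shows that $S_{m,n}-\E\overline S$ stays above a positive constant as $m\to\infty$. Applying this along subsequences, we have the final result.

\medskip\noindent{\bf Theorem 4.} {\it Let $H$ be given by Eq.~(\ref{model}), and let $\psi_0$ be a fixed product of states of $A$ and $B$. Let $m\to\infty$, with $n\ge m$ and $\lambda>0$ depending on $m$ in any way. Then $\E\overline S-S_{m,n}\to0$ if and only if $mn\lambda^2\to\infty$. In that case Eq.~(\ref{allq}) holds for every $0<q<2$.}

\section{Summary}

For a nonresonant Hamiltonian, the time-averaged Tsallis entropies with $0<q<2$, and with them the von Neumann entropy, are determined by the time-averaged state through Eqs.~(\ref{Omega}) and (\ref{Sigma}). At $q=1$ the error vanishes as soon as the effective dimension is large compared with the dimension of the smaller subsystem. This covers all bipartitions of almost every nearest-neighbor qubit chain started from a random product state. In the same regime, Page's value is the largest possible one, and it follows from Lubkin's value at $q=2$. For the Gaussian model of approximate isolation, as $m\to\infty$, it is attained exactly when $mn\lambda^2\to\infty$.

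The results concern infinite-time averages and give no equilibration time. Evaluating $\Sigma(\omega)$ for a given chain also requires information about $\omega$, which we have obtained only in the cases listed above. It would be interesting to calculate the deficit in Eq.~(\ref{model}) as a function of finite $\gamma$.

\end{document}
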